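# A Short Proof of Solvability for Vector Variational-Like Inequalities with Generalized Semimonotone Mappings

Claude

*Autonomous unpublished manuscript*

We give a short proof of Khan's existence theorem for vector variational-like inequalities with generalized relaxed semimonotone mappings on bounded, closed, convex subsets of reflexive Banach spaces. The proof uses one open cover and one application of Brouwer's theorem. It also applies to moving cones without the original concavity assumptions, provided that the complements of their negative interiors form a map with weakly sequentially closed graph. The original hypothesis on the perturbation term is ambiguous. We prove the theorem when this term is jointly convex and upper semicontinuous in its second argument, and also when it is convex in its first argument and weakly upper semicontinuous in its second. An example shows that separate convexity with norm continuity is not enough.

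## 1. Introduction

The study of vector variational inequalities goes back to Giannessi [1]. One branch of the theory concerns operators of two variables that are monotone in one variable and compact in the other. Following Browder's work on semiaccretive mappings [2], Chen [3] solved scalar variational inequalities for such *semimonotone* operators. Fang and Huang [4] relaxed the monotonicity, and Zheng [5] considered vector-valued problems. Khan [6, Theorem 15] combined these two directions.

The proof in [6] has four stages. It establishes a Minty-type equivalence, solves a problem with one variable frozen by the KKM lemma, applies the Kakutani-Fan-Glicksberg theorem to the resulting solution map in finite dimensions, and passes to the limit over all finite-dimensional subspaces.

In this paper we do not freeze a variable. If the problem has no solution, the sets on which a Minty-type inequality fails form a weakly open cover, and Brouwer's theorem gives a contradiction. No auxiliary inequality has to be solved, and no solution map, set-valued fixed-point theorem, or limit over subspaces occurs. This argument proves Theorem 8, where the concavity assumptions are replaced by a closed graph condition. Khan's theorem follows as Theorem 9, under either of the two readings described in the abstract.

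The devices used are classical. Moving the test point along a segment is due to Minty [7], and combining a partition of unity with Brouwer's theorem is the method of Browder [8]. The comparison of two bifunctions, one convex and the other semicontinuous, is the scheme of Yen's minimax inequality [9]. The closest work in spirit known to us is that of Kassay and Kolumbán [10] and Inoan and Kolumbán [11] on scalar problems with operators of two variables and their dual problems; see also [12]. We claim no priority for the scheme in the scalar case. Our contribution is a direct proof of the full vector theorem of [6], with its hypotheses made precise.

## 2. Preliminaries

Let $X$ be a real reflexive Banach space, $Y$ a real Banach space, and $K\subset X$ a nonempty, closed, convex set. Weak convergence is denoted by $\rightharpoonup$. For each $u\in K$, let $P(u)\ne Y$ be a closed convex cone in $Y$ with nonempty interior. Put
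$$P_-=\bigcap_{u\in K}P(u),\qquad N(u)=-\operatorname{int}P(u),\qquad W(u)=Y\setminus N(u),$$
and write $y\le z$ for $z-y\in P_-$. The set $N(u)$ is open, convex, and invariant under positive scaling, and $0\notin N(u)$. Since $P(u)+\operatorname{int}P(u)\subset\operatorname{int}P(u)$, we have
$$y\le z,\quad z\in N(u)\quad\Longrightarrow\quad y\in N(u).\tag{1}$$

**Definition 1.** A $Y$-valued map is *$P_-$-convex* (*$P_-$-concave*) if it is convex (concave) with respect to $\le$. The map $W$ is *concave* if
$$tW(x)+(1-t)W(y)\subset W(tx+(1-t)y),\qquad x,y\in K,\ t\in[0,1].$$
This is the sense in which the word is used in [6], just after formula (40).

Semicontinuity of vector-valued maps is not defined in [6]. We adopt undemanding definitions.

**Definition 2.** A map $\psi:K\to Y$ is *upper semicontinuous* (*weakly upper semicontinuous*) if, whenever $u_n\to u$ ($u_n\rightharpoonup u$) in $K$, there are $r_n\rightharpoonup0$ in $Y$ with $\psi(u_n)\le\psi(u)+r_n$. Lower semicontinuity of $\psi$ means upper semicontinuity of $-\psi$. A map $\theta:K\to X$ is *lower semicontinuous* if $x^*\circ\theta$ is norm lower semicontinuous for every $x^*\in X^*$.

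*Remark 3.* These conditions hold for maps that are continuous into the norm or the weak topology of the target. The first also follows from the usual cone semicontinuity [13], which gives $\operatorname{dist}(\psi(u)-\psi(u_n),P_-)\to0$. If $P_-=\{\xi\ge0\}$ with $0\ne\xi\in Y^*$, the first condition is just $\limsup\xi(\psi(u_n))\le\xi(\psi(u))$. Indeed, one may take $r_n=[\xi(\psi(u_n)-\psi(u))]^+e$, where $\xi(e)=1$.

The next two lemmas serve only to match the hypotheses of [6] with those of Theorem 8, whose proof uses neither.

**Lemma 4.** *If $W$ is concave, there is a nonzero $\xi\in Y^*$ such that $W(x)=P(x)=\{\xi\ge0\}$ for all $x\in K$.*

*Proof.* Taking $x=y$ in Definition 1 shows that $W(x)$ is convex. Its complement $N(x)$ is open and convex, so by separation the two sets are complementary half-spaces. Their boundary contains $0$. Hence $W(x)=P(x)$ is a closed half-space with $0$ on its boundary.

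Let $m=(x+y)/2$. Since $0\in W(y)$, concavity gives $W(x)=\frac12W(x)\subset W(m)$. Two nested half-spaces of this kind coincide, so $W(x)=W(m)$. Likewise $W(y)=W(m)$. $\square$

**Lemma 5.** *Let $\varphi:K\times K\to\mathbb R$ be jointly convex, zero on the diagonal, and norm upper semicontinuous in its second argument. Then there is a linear functional $\ell$ on $E=\operatorname{span}(K-K)$ such that $\ell(v-u)\le\varphi(v,u)$ for all $u,v\in K$, and $u\mapsto\ell(v-u)$ is weakly upper semicontinuous on $K$ for each $v\in K$.*

*Proof.* Since $K-K$ is convex and symmetric, each $d\in E$ has the form $s(v-u)$ with $s>0$ and $u,v\in K$. Let $p(d)$ be the infimum of $s\varphi(v,u)$ over all such representations. Then $p$ is positively homogeneous, $p(0)=0$, and joint convexity gives
$$p\big(s(v-u)+s'(v'-u')\big)\le s\varphi(v,u)+s'\varphi(v',u').$$
Applied to representations of $d$ and $-d$, this shows that $p(d)>-\infty$. Thus $p$ is finite and sublinear, and the Hahn-Banach theorem yields a linear $\ell\le p$.

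If $u_n\to u$ in $K$, then $\ell(v-u_n)\le\ell(v-u)+\varphi(u,u_n)$ and $\limsup\varphi(u,u_n)\le0$. So the affine function $\ell(v-\cdot)$ has closed convex superlevel sets, and these are weakly closed. $\square$

## 3. Main Results

In this section we fix maps $\eta:K\times K\to X$, $f:K\times K\to Y$, $\alpha:X\times X\to Y$, and $A:K\times K\to L(X,Y)$. Here $L(X,Y)$ is the space of bounded linear operators, and $\langle T,x\rangle=Tx$.

**Definition 6** (see [6]). The map $A$ is *generalized relaxed semimonotone* if, for all $u,x,y\in K$,
$$\langle A(u,y)-A(u,x),\eta(y,x)\rangle-\alpha(x,y)\in P_-,\qquad \lim_{t\to0^+}\frac{\alpha(x,x+t(y-x))}{t}=0,\tag{2}$$
and $A(u_n,y)\to A(u,y)$ in operator norm whenever $u_n\rightharpoonup u$ in $K$.

The problem is to find $u\in K$ such that
$$h(u,v):=\langle A(u,u),\eta(v,u)\rangle+f(v,u)\notin-\operatorname{int}P(u),\qquad\forall v\in K.\tag{3}$$

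Apart from standard linear functional analysis, we need only the following result.

**Theorem 7** (Brouwer [14]). *A continuous self-map of a nonempty, compact, convex subset of a finite-dimensional normed space has a fixed point.*

**Theorem 8.** *Let $K$ be bounded and let $A$ be generalized relaxed semimonotone. Assume that*

- *(H1) $\eta$ is affine in the first argument and lower semicontinuous in the second, and $\eta(u,v)+\eta(v,u)=0$ for all $u,v\in K$;*
- *(H2) for all $u,v\in K$, $f(u,u)=0$, $f(\cdot,u)$ is $P_-$-convex, and $f(v,\cdot)$ and $-\alpha(\cdot,v)$ are weakly upper semicontinuous on $K$;*
- *(H3) for all $u,v\in K$, $\langle A(u,u+t(v-u)),\eta(v,u)\rangle\rightharpoonup\langle A(u,u),\eta(v,u)\rangle$ as $t\to0^+$;*
- *(H4) if $u_n\rightharpoonup u$ in $K$, $y_n\rightharpoonup y$ in $Y$, and $y_n\in W(u_n)$, then $y\in W(u)$.*

*Then problem (3) has a solution.*

*Proof.* Put
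$$g(u,v)=\langle A(u,v),\eta(v,u)\rangle+f(v,u)-\alpha(u,v),\qquad U_v=\{u\in K:g(u,v)\in N(u)\}.$$
By (H1) and (H2), $\eta(u,u)=0$, $h(u,u)=0$, and $h(u,\cdot)$ is $P_-$-convex. Taking $x=u$ and $y=v$ in (2) gives $h(u,v)\le g(u,v)$. Suppose that (3) has no solution.

*Step 1: the sets $U_v$ cover $K$.* Given $u\in K$, choose $v\in K$ with $h(u,v)\in N(u)$, and let $v_t=u+t(v-u)$ for $0<t\le1$. Since $\eta(v_t,u)=t\eta(v,u)$ and $f(v_t,u)\le tf(v,u)$,
$$\frac{g(u,v_t)}{t}\le\langle A(u,v_t),\eta(v,u)\rangle+f(v,u)-\frac{\alpha(u,v_t)}{t}.$$
By (H3) and (2), the right side tends weakly to $h(u,v)\in N(u)$ as $t\to0^+$. Since $W(u)$ is weakly sequentially closed by (H4), the right side lies in $N(u)$ for some $t$. By (1), $u\in U_{v_t}$.

*Step 2: each $U_v$ is weakly open in $K$.* For $x^*\in X^*$, the functions $\pm x^*\circ\eta(v,\cdot)=\mp x^*\circ\eta(\cdot,v)$ are affine and lower semicontinuous, hence weakly lower semicontinuous. So $\eta(v,\cdot)$ is weak-to-weak continuous.

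Let $u_n\in K\setminus U_v$ and $u_n\rightharpoonup u$. Then $\eta(v,u_n)\rightharpoonup\eta(v,u)$ and $A(u_n,v)\to A(u,v)$ in norm, so the first term of $g(u_n,v)$ tends weakly to that of $g(u,v)$. Together with (H2), this gives
$$g(u_n,v)\le g(u,v)+r_n,\qquad r_n\rightharpoonup0.$$
By (1), $g(u,v)+r_n\in W(u_n)$, and (H4) gives $u\notin U_v$. Thus the bounded set $K\setminus U_v$ is weakly sequentially closed. By reflexivity and the Eberlein-Šmulian theorem, it is weakly compact.

*Step 3: the contradiction.* As $K$ is weakly compact, finitely many sets $U_{v_1},\dots,U_{v_m}$ cover it. Their traces on the polytope $C=\operatorname{conv}\{v_1,\dots,v_m\}$ are open. Choose a continuous partition of unity $\lambda_1,\dots,\lambda_m$ on $C$ with $\lambda_i=0$ outside $U_{v_i}$. By Theorem 7 there is $w\in C$ with $w=\sum_i\lambda_i(w)v_i$. Whenever $\lambda_i(w)>0$, we have $g(w,v_i)\in N(w)$. Since $N(w)$ is convex,
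$$0=h(w,w)\le\sum_i\lambda_i(w)h(w,v_i)\le\sum_i\lambda_i(w)g(w,v_i)\in N(w).$$
By (1), $0\in N(w)$, which is false. $\square$

We now obtain [6, Theorem 15]. Its hypothesis on $f$ can be read in two ways, and we cover both. Alternative (a) below is the literal wording. Alternative (b) reflects the use of $f$ in [6], where convexity is first imposed in the first argument and the last step passes to weak limits.

**Theorem 9.** *Let $K$ be bounded and let $A$ be generalized relaxed semimonotone. Assume that*

- *(i) $f(x,x)=0$ for all $x\in K$, and either (a) $f$ is $P_-$-convex on $K\times K$ and upper semicontinuous in the second argument, or (b) $f$ is $P_-$-convex in the first argument and weakly upper semicontinuous in the second;*
- *(ii) $\eta$ is affine (the first argument suffices) and lower semicontinuous in the second argument, and $\eta(x,y)+\eta(y,x)=0$ for all $x,y\in K$;*
- *(iii) $W$ is concave;*
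- *(iv) $\alpha$ is weakly lower semicontinuous in the first argument;*
- *(v) for each $u\in K$, $A(u,\cdot)$ is continuous on the intersection of $K$ with each finite-dimensional subspace of $X$.*

*Then problem (3) has a solution.*

The statement in [6] also assumes that $W$ is weakly upper semicontinuous and that $\alpha$ is $P_-$-concave in its second argument. We need neither assumption.

*Proof.* By Lemma 4, $W(u)=P(u)=\{\xi\ge0\}$ for all $u$, so (H4) holds. Condition (ii) gives (H1), and (v) gives (H3). In case (b), (H2) holds as well, and Theorem 8 applies.

In case (a), apply Lemma 5 to $\varphi=\xi\circ f$. Fix $e\in Y$ with $\xi(e)=1$ and put $\tilde f(v,u)=\ell(v-u)e$. Then $\tilde f$ satisfies (b) and $\tilde f\le f$. By (1), a solution of the problem for $\tilde f$ solves (3). $\square$

The weaker halves of (a) and (b) cannot be combined, even if $f$ is convex in each argument separately.

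*Example 10.* Let $K$ be the closed unit ball of $X=\ell^2$. Take $Y=\mathbb R$, $P(u)=[0,\infty)$, $A=0$, $\alpha=0$, and $\eta(v,u)=v-u$, so that (ii)–(v) hold. We use a smooth variant of Kakutani's map [15]:
$$Su=\big(\tfrac12(1-\|u\|^2),u_1,u_2,\dots\big).$$
Since $\|Su\|=\frac12(1+\|u\|^2)$, $S$ maps $K$ into $K$. A fixed point would have all coordinates equal and so would be $0$, but $S0\ne0$. Put
$$f(v,u)=\langle u-Su,v-u\rangle+c\|v-u\|^2.$$
The first term is affine in $v$, and its second derivative in $u$ is bounded on $K\times K$. Hence, for large $c>1$, $f$ is convex in each argument. It is also norm continuous and vanishes on the diagonal. Yet for every $u\in K$ and $0<t<1/c$,
$$h(u,u+t(Su-u))=(ct^2-t)\|u-Su\|^2<0.$$
Thus (3) has no solution.

For unbounded sets, the usual truncation gives the following result.

**Theorem 11.** *Assume the hypotheses of Theorem 8 or Theorem 9, except that $K$ need not be bounded. Suppose there are $v_0\in K$ and $R>\|v_0\|$ such that $h(u,v_0)\in N(u)$ for all $u\in K$ with $\|u\|=R$. Then (3) has a solution.*

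*Proof.* The hypotheses persist on $K_R=\{u\in K:\|u\|\le R\}$, so the problem on $K_R$ has a solution $u$. Testing with $v_0$ shows that $\|u\|<R$. Given $v\in K$, the point $v_t=u+t(v-u)$ lies in $K_R$ for small $t>0$, and $h(u,v_t)\le t\,h(u,v)$. Since $h(u,v_t)\notin N(u)$, (1) gives $h(u,v)\notin N(u)$. $\square$

*Remark 12.* For $v_0=0$, the condition of Theorem 11 reads
$$\langle A(u,u),\eta(u,0)\rangle-f(0,u)\in\operatorname{int}P(u).$$
The coercivity condition (51) of [6, Theorem 16] has $+f(0,u)$ instead, and with that sign the result fails. Take $X=Y=\mathbb R$, $K=P(u)=[0,\infty)$, $\alpha=0$, $\eta(v,u)=v-u$, $f(v,u)=u-v$, and $A(u,v)=-u/(1+u)$. The expression in (51) equals $u/(1+u)$ and tends to $1$, but $h(u,v)<0$ whenever $v>u$.

*Remark 13.* By Lemma 4, the concavity of $W$ confines Theorem 9 to a single half-space, whereas Theorem 8 admits, for example, the nonnegative orthant of $\mathbb R^m$. Moreover, (H4) may be omitted whenever some nonzero $\xi\in Y^*$ is nonnegative on every $P(u)$, as happens for any constant cone. Indeed, replacing each $P(u)$ by $\{\xi\ge0\}$ preserves the other hypotheses and strengthens the conclusion.

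Finally, a tool as strong as Theorem 7 is unavoidable. Let $S$ be a continuous self-map of a nonempty compact convex set $K\subset\mathbb R^n$. Apply Theorem 9 with $Y=\mathbb R$, $P(u)=[0,\infty)$, $A(u,v)=u-Su$, $\eta(v,u)=v-u$, and $f=\alpha=0$. Testing a solution $u$ with $v=Su$ gives $Su=u$.
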